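# Exact minimax risks for autoregressive big data models without sparsity or stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the autoregression $y_j=\langle\beta,\psi_j\rangle y_{j-1}+\xi_j$ with a Gaussian dictionary $\psi_j$. The dimension of $\beta$ may exceed the sample size or be infinite. On Sobolev ellipsoids with $|\beta|>1$ we find the exact asymptotic minimax risk. Its rate is $n^{-2k/(2k\kappa+1)}$, where $\kappa$ is the Kesten exponent of the squared process, and $\kappa=0$ when there is no stationary solution. We also find the minimax risk on arbitrary monotone ellipsoids whose effective dimension is comparable to $n$ or larger. It is attained by one procedure that knows neither the dimension, nor the ellipsoid, nor the noise density. In both settings Gaussian noise can fail to be least favourable. The proofs rest on a pathwise formula for the information in a high-dimensional regression with feedback.

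## 1 Introduction

### 1.1 Problem and motivations

Arkoun, Brua and Pergamenshchikov [1] ask for efficient estimators of $\beta$ in the model

$$y_j=\Big(\sum_{i=1}^q\beta_i\psi_i(x_j)\Big)y_{j-1}+\xi_j,\qquad 1\le j\le n, \tag{1.1}$$

when $\beta$ is not sparse and $q$ is larger than $n$, unknown or infinite. Here $y_0$ is a constant and the $\xi_j$ are i.i.d. with density $p$. They assume that $S=\sum\beta_i\psi_i$ lies in a fixed Sobolev ball and that $\sup|S|\le1-\varepsilon$. On $[0,1]$ their efficiency bound is

$$l_k(r)\Big(\frac{1-\|S\|^2}{n}\Big)^{\frac{2k}{2k+1}},\qquad l_k(r)=((2k+1)r)^{\frac1{2k+1}}\Big(\frac{k}{\pi(k+1)}\Big)^{\frac{2k}{2k+1}}. \tag{1.2}$$

Under these assumptions only about $n^{1/(2k+1)}$ coefficients matter. The formula says nothing about problems in which $n$ or more coefficients matter, and it has no meaning for $\|S\|>1$. This paper treats both situations.

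For a fixed dictionary and $q>n$, some direction of $\beta$ is not identifiable, and on a Euclidean ball no estimator has smaller maximal risk than the zero estimator. We therefore take a random dictionary: the $\psi_i(x_j)$ are observed independent $\mathcal N(0,1)$ variables, independent of the noise. This happens, for instance, when the $x_j$ are i.i.d. uniform on $[0,1]$ and $(\psi_i)$ is an orthonormal system of independent Gaussian functions. Write $\psi_j=(\psi_i(x_j))_i$ and $\rho=|\beta|^2=\|S\|^2$. Further Gaussian columns can be simulated, so we take $q=\infty$ and encode the dimension in the parameter set $\Theta\subset\ell_2$. The risks are

$$\mathcal R_p(\hat\beta,\beta)=\mathbf E_{p,\beta}|\hat\beta-\beta|^2,\qquad \mathcal R^*_n(\Theta,p)=\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathcal R_p(\hat\beta,\beta).$$

We prove three results.

1. On Sobolev ellipsoids we obtain the rate and the exact constant for every $\rho>1$. The exponent of the rate moves continuously from $2k/(2k+1)$ to $2k$ as $\rho$ goes from $1$ to $\rho_*\approx3.56$, and then stays at $2k$ (Theorem 4.1).
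2. Uniformly over monotone ellipsoids of any dimension, we give matching bounds for $\mathcal R_n^*$ and an adaptive estimator that attains them (Theorem 4.2).
3. The robust lower bound of [1] is obtained by choosing Gaussian noise. In both of our settings this choice can give a bound that is not sharp (Theorem 4.3).

All three follow from one rule. The Fisher information $n/(1-\rho)$ in (1.2) has to be replaced by a quantity $n\mathcal I(m)/m$ which depends on the risk $m$ itself.

### 1.2 Main tools

The observations that matter here are those for which the error in the predicted value of $y_j$ is at least comparable to the noise. The Fisher information at the true parameter no longer describes the risk. We replace the van Trees inequality by an exact formula (Theorem 5.1).

The closest earlier results have no feedback from the responses to the design. Dicker [7] found the minimax risk on spheres for Gaussian linear regression in proportional dimension. Reeves and Pfister [20] and Barbier et al. [2] proved the replica formula for the Bayes risk under product priors. Reeves [19] postulated it for general priors, in the Legendre form used below. Tieplova, Lahiry and Barbier [22] (see also [12]) allow autoregressive but exogenous covariates. In (1.1) the design is driven by the past noise and by $\beta$, and it may have infinite variance or explode.

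Several ingredients are borrowed. Adding one observation at a time comes from [20], and the conditional central limit argument goes back to [6]. The view of the information as a solution of a Hamilton–Jacobi equation is Mourrat's [15]. Our covariance bound is a form of the pinning argument [14], and we compare solutions through a monotone scheme as in [5]. The new step is to solve the equation along each trajectory, with a random predictable Hamiltonian. Adaptation uses progressive mixtures [23].

### 1.3 Organization of the paper

Section 2 rewrites (1.1) as a regression with predictable gains. Section 3 constructs the adaptive estimator and proves an oracle inequality. The main results are in Section 4 and the information formula is in Section 5. Sections 6 and 7 prove the lower and upper bounds. Auxiliary results are in the Appendix.

## 2 Sequential regression scheme

Throughout, $Z,Z_1,Z_2,\dots$ are independent standard Gaussian variables, $h$ is differential entropy and $J$ is Fisher information. Let $\mathcal P(L)$ be the set of densities with mean zero, variance at most one and $J(p)\le L$. It is compact in $\mathcal L_1$, and $\sup p\le\int|p'|\le\sqrt L$ on it.

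Let $\varepsilon$ have density $g$ and variance $\sigma^2$, with $J(g)<\infty$. Put $h_g(v)=h(\varepsilon+\sqrt vZ)-h(\varepsilon)$ and $J_g(v)=J(\varepsilon+\sqrt vZ)$. By de Bruijn's identity and the Cramér–Rao and Stam inequalities [21], $h_g$ is concave and

$$2h_g'(v)=J_g(v),\qquad \frac1{\sigma^2+v}\le J_g(v)\le\frac{J(g)}{1+vJ(g)}. \tag{2.1}$$

The law of $(y_j)$ depends on $\beta$ only through $\rho$. Put $A_i=\rho^{i/2}Z_1\cdots Z_i$ and $A_0=1$. The random walk $\ln|A_i|$ has negative drift exactly when $\rho<\rho_*=2e^{\gamma}$, where $\gamma$ is Euler's constant. This is the stationarity boundary of Nelson [16]. For $\rho<\rho_*$ the stationary law is that of $Y=\sum_{i\ge0}A_i\xi_i$, and we set

$$\mathcal H_{p,\rho}(m)=\mathbf E\,h_p(mY^2),\qquad \mathcal I_{p,\rho}(m)=2m\mathcal H'_{p,\rho}(m)=\mathbf E\,[mY^2J_p(mY^2)]\le1 .$$

For $\rho\ge\rho_*$ we set $\mathcal I_{p,\rho}\equiv1$.

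For $1<\rho<\rho_*$ there is a unique $\kappa\in(0,1)$ with $\mathbf E(\rho Z^2)^\kappa=1$, that is, $(2\rho)^\kappa\Gamma(\kappa+\frac12)=\sqrt\pi$. The Kesten–Goldie theorem ([10], [8, Theorem 4.1]) states that, as $x\to\infty$,

$$\mathbf P(Y^2>x)\sim K_*x^{-\kappa},\qquad K_*=\frac{\mathbf E(|Y|^{2\kappa}-|Y-\xi_0|^{2\kappa})}{\kappa\,\mathbf E[(\rho Z^2)^\kappa\ln(\rho Z^2)]}\in(0,\infty). \tag{2.2}$$

We have $2\mathcal H(m)=\int_0^\infty J_p(v)\mathbf P(mY^2>v)\,\mathrm dv$. Dominated convergence and the concavity of $\mathcal H$ give, as $m\to0$,

$$\mathcal H(m)\sim\frac{c_*m^\kappa}{2\kappa},\qquad \mathcal I(m)\sim c_*m^\kappa,\qquad c_*=\kappa K_*\int_0^\infty J_p(v)v^{-\kappa}\,\mathrm dv. \tag{2.3}$$

For $\rho\ge\rho_*$ we put $\kappa=0$ and $c_*=1$.

We shall work with models of the form

$$y_j=\big(\langle\beta^0+\sqrt\lambda\,\theta,\psi_j\rangle+\sqrt{\lambda\omega}\,Z_j\big)y_{j-1}+\xi_j. \tag{2.4}$$

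Here $\beta^0$, $\lambda\in(0,1]$, $\omega\ge0$ and $p$ are given and may depend on $n$. The $Z_j$ are unobserved. The total variance $\rho_n=|\beta^0+\sqrt\lambda\theta|^2+\lambda\omega$ is the same for all admissible $\theta$.

The statistician can create the term $Z_j$ by *blurring* the dictionary. Replace $\psi_j$ by $\psi_j'=\sqrt{1-\eta}\,\psi_j+\sqrt\eta\,\zeta_j$, with independent standard Gaussian $\zeta_j$. Then

$$\langle\beta,\psi_j\rangle=\langle\sqrt{1-\eta}\,\beta,\psi'_j\rangle+\sqrt{\eta\rho}\,Z_j$$

with $Z_j$ independent of $\psi'_j$, and the trajectory is unchanged.

Put $V_j=(y_j-y_{j-1}\langle\beta^0,\psi_j\rangle)/(1+\lambda y_{j-1}^2)^{1/2}$. Then (2.4) becomes

$$V_j=u_j\langle\theta,\psi_j\rangle+\varepsilon_j, \tag{2.5}$$

where $u_j=\sqrt\lambda\,y_{j-1}/(1+\lambda y_{j-1}^2)^{1/2}$ and $\varepsilon_j=(1-u_j^2)^{1/2}\xi_j+u_j\sqrt\omega Z_j$. Let $g_j$ be the density of $\varepsilon_j$ given the past. For a normalizing sequence $d=d_n$ and for $\Lambda\ge1$, define

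$$H_j(m)=h_{g_j}(u_j^2m),\qquad \mathbf H_j=\frac1d\sum_{i\le j}H_i,\qquad G=\{j\le n:\ |u_j|\ge1/\Lambda,\ J(g_j)\le\Lambda\}.$$

**Condition (H).** *We have $d/\ln n\to\infty$, and $\ell_j=\ln(1+u_j^2J(g_j))$ satisfies*

$$\mathbf E\sum_{j\le n}\ell_j=O(d),\qquad \lim_{\Lambda\to\infty}\limsup_{n\to\infty}\frac1d\,\mathbf E\sum_{j\notin G}\ell_j=0 .$$

**Proposition 2.1.** *In (2.4), let $p_n\to p$ in $\mathcal P(L)$, $\rho_n\to\rho$ and $\omega_n\to\omega$. In each of the following cases (H) holds, and $\mathbf H_{[tn]}(m)\to tH(m)$ in probability for $0\le t\le1$ and $m\ge0$.*

- **(A)** *$\rho<\rho_*$, $\lambda=1$ and $d=n$. Here $H(m)=\mathcal H_{p,\rho}(m+\omega)-\mathcal H_{p,\rho}(\omega)$.*
- **(B)** *$p_n=p$, $\rho_n=\rho\in(1,\rho_*)$, $\omega_n=0$, $\lambda\to0$, and $d=c_*n\lambda^\kappa$ is at least a positive power of $n$. Here $H(m)=m^\kappa/(2\kappa)$.*
- **(C)** *$\rho\ge\rho_*$, $\omega>0$, $d=n$, and either $\lambda=1$, or $\rho_n=\rho$ and $\ln(1/\lambda)=O(\ln n)$. Here $H(m)=\frac12\ln(1+m/\omega)$.*

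*In cases (B) and (C), for $0\le t<t'\le1$ there is $c>0$ such that, for every $b$,*

$$\mathbf P\big(\#\{tn<j\le t'n:\lambda y_{j-1}^2\ge1\}<cd\big)=O(n^{-b}). \tag{2.6}$$

*Finally, $\mathcal H_{p_n,\rho_n}\to\mathcal H_{p,\rho}$ locally uniformly if $\rho<\rho_*$, and $\mathcal I_{p_n,\rho_n}\to1$ locally uniformly on $(0,\infty)$ if $\rho\ge\rho_*$.*

The proof is in Section A.2.

## 3 Model aggregation

Divide the first $N=[\sqrt n\,][n^{3/4}]$ coordinates into $[\sqrt n\,]$ consecutive blocks of equal length. Discard the other columns of the dictionary, and blur the remaining ones with $\eta=1/\ln n$. The data then follow (2.4) with

$$\lambda=1,\qquad\beta^0=0,\qquad\theta=\sqrt{1-\eta}\,\beta_{\le N},\qquad\omega=\rho-|\theta|^2\ge\eta\rho. \tag{3.1}$$

Let $\epsilon=n^{-1/4}$ and take a minimal $\epsilon$-net of $\mathcal P(\ln n)$ in $\mathcal L_1$. Approximation by histograms of mesh $c\epsilon/\sqrt{\ln n}$ on an interval of length $C\epsilon^{-1/2}$ shows that its log-cardinality is $O(\sqrt n)$. Let $\mathcal G$ consist of the densities $(1-\epsilon)\tilde p(x)+\epsilon e^{-|x|}/2$ with $\tilde p$ in this net.

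A *model* is specified by $g\in\mathcal G$ and by positive multiples $z_0,\dots,z_{[\sqrt n]}$ of $n^{-4}$ with $\sum z_l^2\le\ln n$. In this model the blocks of $\theta$ are independent and uniform on spheres of radii $z_1,z_2,\dots$, the noise density is $g$, and $\omega=z_0^2$.

Let $\mathbf Q$ be the uniform mixture of all models. Let $\hat\theta_j$ be the posterior mean of $\theta$ under $\mathbf Q$ after $j$ observations. Our estimator, extended by zeros after coordinate $N$, is

$$\hat\beta_*=\frac1{n-n'}\sum_{n'\le j<n}\hat\theta_j,\qquad n'=n-[\eta n]. \tag{3.2}$$

Denote by $\mathcal B_j(\beta,p)$ the Bayes risk for $\theta$ after $j$ observations of (3.1), when $p$ and $\omega$ are known and $\theta$ is uniform on the product of spheres with the true radii.

We shall twice use the following inequality. For densities $P,Q$ on $\mathbb R$,

$$\Big|\int x(P-Q)\Big|^2\le\int(\sqrt P-\sqrt Q)^2\int x^2(\sqrt P+\sqrt Q)^2\le2\,\mathrm{KL}(P\|Q)\int x^2(P+Q).$$

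Suppose that $P,Q$ depend on a standard Gaussian $\psi$ and have means $u\langle a,\psi\rangle$ and $u\langle a',\psi\rangle$. Taking square roots and averaging over $\psi$ gives

$$u^2|a-a'|^2\le\pi\,\mathbf E_\psi\mathrm{KL}(P\|Q)\cdot\mathbf E_\psi\!\int x^2(P+Q). \tag{3.3}$$

**Theorem 3.1.** *For fixed $r$ and $L$, uniformly over $|\beta|^2\le r$ and $p\in\mathcal P(L)$,*

$$\mathcal R_p(\hat\beta_*,\beta)\le\mathcal B_{n'}(\beta,p)+|\beta_{>N}|^2+o(1).$$

**Proof.** Two parameters $\beta,\beta'$ of norm at most $n^{-2}$ give laws at total variation distance at most $\sqrt L\,|\beta-\beta'|\sum\mathbf E|y_{j-1}|=O(1/n)$. Since $|\hat\beta_*|^2\le\ln n$, we may assume $|\beta|\ge n^{-2}$.

The estimator is equivariant under rotations of the blocks. Its risk therefore equals its average risk under the law $\mathbf P$ that defines $\mathcal B_j$.

Choose $g\in\mathcal G$ with $\|p-g\|_1\le3\epsilon$. The set $\{p>(1+\epsilon^{1/3})g\}$ has $p$-measure at most $6\epsilon^{2/3}$, and $\ln(p/g)(x)\le C\ln n+|x|$. Hence $\mathrm{KL}(p\|g)\le C\epsilon^{1/3}\ln n$.

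Round the true radii and $\sqrt\omega$ up to the grid, and couple the two priors through the directions of the blocks. Since $\omega\ge\eta n^{-4}$, data processing bounds the expected divergence at each step by $\mathrm{KL}(p\|g)+O(1/n)$, whatever the value of $y_{j-1}$. There are $e^{O(\sqrt n\ln n)}$ models, so

$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le Cn^{11/12}\ln n .$$

Let $\bar\theta_j$ be the posterior mean under $\mathbf P$. Apply (3.3) to the two predictive densities of $V_j$ and use the chain rule:

$$\sum_j\mathbf E\,u_j^2|\hat\theta_{j-1}-\bar\theta_{j-1}|^2\le Cn^{11/12}\ln^2n .$$

For $j\ge2$ the density of $y_{j-1}$ is at most $\sqrt L$, so $\mathbf P(|u_j|\le n^{-1/36})=O(n^{-1/36})$. Thus the average of $\mathbf E|\hat\theta_j-\bar\theta_j|^2$ over $n'\le j<n$ tends to zero. It remains to use Minkowski's inequality, the monotonicity of $\mathcal B_j$, and $|\theta-\beta_{\le N}|=O(\eta)$. ∎

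## 4 Main results

For $k>0$ and $r>0$ consider the Sobolev class

$$\mathcal W_{k,r}(\rho)=\Big\{\beta:\ |\beta|^2=\rho,\ \sum_{i\ge1}(\pi i)^{2k}\beta_{i+1}^2\le r\Big\}.$$

We fix the norm because the rate depends on it. With $\kappa$ and $c_*$ from Section 2, put

$$\lambda_n=l_k(r)^{\frac{2k+1}{2k\kappa+1}}\,(c_*n)^{-\frac{2k}{2k\kappa+1}}. \tag{4.1}$$

**Theorem 4.1.** *For every $\rho>1$, $p\in\mathcal P(L)$, $k>0$ and $r>0$,*

$$\lim_{n\to\infty}\lambda_n^{-1}\,\mathcal R_n^*(\mathcal W_{k,r}(\rho),p)=1 .$$

*Given $\rho$ and $p$, one sequence of estimators attains this limit for all integers $k\ge1$ and all $r>0$.*

**Remark 1.** Asymptotically, $\lambda_n$ solves

$$m=l_k(r)\big(n\mathcal I_{p,\rho}(m)/m\big)^{-2k/(2k+1)}.$$

For $\rho<1$ and Gaussian noise, $\mathcal I(m)/m\to1/(1-\rho)$ as $m\to0$, and this equation formally returns (1.2). We do not treat $\rho\le1$ in Theorem 4.1.

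We now let the effective dimension be arbitrary. A *monotone ellipsoid* is a set

$$\Theta=\Big\{\beta:\sum_ia_i\beta_i^2\le r\Big\},\qquad 1\le a_1\le a_2\le\dots\le\infty ,$$

where the $a_i$ may depend on $n$ in any way. The ball in $\mathbb R^q$ has $a_i=1$ for $i\le q$ and $a_i=\infty$ for $i>q$.

For $v_i\ge0$ with $\sum v_i=\rho$, define

$$D_v(m)=\frac12\sup_{s\ge0}\Big\{\sum_i\ln(1+sv_i)-sm\Big\}.$$

If $\rho<\rho_*$, let $\mathfrak m_T(v,p)$ be the largest minimizer of $D_v+T\mathcal H_{p,\rho}$ on $[0,\infty)$. For $v\ne0$ it is positive, because $D_v(0)=\infty$. By differentiation it solves

$$\sum_i\frac{v_i}{m+T\,\mathcal I_{p,\rho}(m)\,v_i}=1. \tag{4.2}$$

If $\rho\ge\rho_*$, let $\mathfrak m_T(v,p)$ be the positive root of (4.2), or $0$ if there is none. Put

$$M_T(\Theta,p)=\sup\Big\{\mathfrak m_T(v,p):\sum_ia_iv_i\le r\Big\}.$$

**Theorem 4.2.** *Fix $r$, $L$ and $\delta\in(0,1)$. Uniformly over all monotone ellipsoids and all $p\in\mathcal P(L)$,*

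$$M_{(1+\delta)n}(\Theta,p)-o(1)\le\mathcal R_n^*(\Theta,p)\le\sup_{\beta\in\Theta}\mathcal R_p(\hat\beta_*,\beta)\le M_{(1-\delta)n}(\Theta,p)+o(1).$$

The factors $1\pm\delta$ allow for jumps of the minimizer. For log-concave noise there are none (Lemma A.4), which gives the following efficiency property.

**Corollary 4.1.** *Uniformly over monotone ellipsoids and log-concave $p\in\mathcal P(L)$,*

$$\mathcal R^*_n(\Theta,p)=M_n(\Theta,p)+o(1)=\sup_{\beta\in\Theta}\mathcal R_p(\hat\beta_*,\beta)+o(1).$$

*In particular, over any family of such densities the robust minimax risk is $\sup_pM_n(\Theta,p)+o(1)$, and $\hat\beta_*$ attains it.*

**Remark 2.** For the ball in $\mathbb R^q$ and log-concave noise, concavity shows that equal $v_i$ are least favourable. Thus $M_n=\sup_{0<\rho\le r}m(\rho)$, where $m(\rho)$ solves

$$\frac m\rho+\frac nq\,\mathcal I_{p,\rho}(m)=1 \tag{4.3}$$

for $\rho<\rho_*$, and $m(\rho)=\rho(1-n/q)_+$ for $\rho\ge\rho_*$. We make no claim that $\hat\beta_*$ can be computed in polynomial time.

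Finally, let $p_0$ be the standard Gaussian density and let

$$p_\epsilon(x)=p_0(x)\big(1+\epsilon(x^4-6x^2+3)\big),\qquad0<\epsilon\le1/12.$$

This density has mean zero and variance one. It belongs to the noise class of [1] with $\varsigma=3$.

**Theorem 4.3.** *Let $\Theta$ be either $\mathcal W_{k,r}(\rho)$ with $1<\rho<\rho_*$, or the ball $\{|\beta|^2\le r\}\subset\mathbb R^q$ with $r<\rho_*$ and $q/n$ tending to a finite positive limit. Then, for all sufficiently small $\epsilon>0$,*

$$\liminf_{n\to\infty}\frac{\mathcal R_n^*(\Theta,p_\epsilon)}{\mathcal R_n^*(\Theta,p_0)}>1 .$$

## 5 The information formula

In this section (2.5) is an abstract model. For each $n$, let $\theta$ be a random vector of finite dimension with an arbitrary law $\Pi$ such that

$$\varrho_n\le|\theta|^2\le(1+1/n)\varrho_n\le R^2, \tag{5.1}$$

where $\varrho_n$ is non-random and $R\ge1$ is fixed. Let $\mathcal F_j=\sigma(\psi_i,V_i:i\le j)$.

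The gain $u_j\in[-1,1]$ and the density $g_j$ are arbitrary $\mathcal F_{j-1}$-measurable quantities, with $g_j$ centred and of variance at most $R^2$. Given $(\theta,\mathcal F_{j-1})$, the variables $\psi_j\sim\mathcal N(0,I)$ and $\varepsilon_j\sim g_j$ are independent.

Introduce an auxiliary observation $X_s=s\theta+d^{-1/2}W_s$, where $W$ is an independent Brownian motion. Let $\Pi_{j,s}$ be the posterior given $\mathcal F_j$ and $X_{[0,s]}$, with mean $\bar\theta_j(s)$ and covariance $\Gamma_j(s)$. Put

$$m_j(s)=\operatorname{tr}\Gamma_j(s),\qquad e_j(s)=|\theta-\bar\theta_j(s)|^2,\qquad f_j(s)=\frac1d\ln\frac{\mathrm d\Pi_{j,s}}{\mathrm d\Pi}(\theta).$$

Note that $e_j(s)\le B:=4R^2$. Itô's formula gives

$$f_j(s')-f_j(s)=\frac12\int_s^{s'}e_j(x)\,\mathrm dx+\frac1{\sqrt d}\int_s^{s'}\langle\theta-\bar\theta_j(x),\mathrm dW_x\rangle . \tag{5.2}$$

Hence the processes $f_0$ are tight in $C[0,\infty)$. Passing to a subsequence, assume that they converge in law to a possibly random $\phi$. For each $n$, realize $\phi$ on an extension of the probability space so that $f_0-\phi\to0$ in probability. Define

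$$D(m)=\sup_{s\ge0}\{\phi(s)-sm/2\}.$$

**Theorem 5.1.** *Assume (H). Then $\phi$ is almost surely concave, and the following hold.*

*(i) For every $s\ge0$, in probability,*

$$\max_{j\le n}\Big|f_j(s)-\min_{m\ge0}\big\{D(m)+\tfrac12sm+\mathbf H_j(m)\big\}\Big|\to0 .$$

*(ii) Suppose also that $\mathbf H_{[tn]}(m)\to tH(m)$ in probability for all $t$ and $m$, where $H$ is non-random, continuous and strictly increasing. For $0<t\le1$ let $\underline\mu_t$ and $\overline\mu_t$ be the smallest and largest minimizers of $D+tH$. Then*

$$\mathbf E\underline\mu_t\le\liminf\mathbf E\,m_{[tn]}(0)\le\limsup\mathbf E\,m_{[tn]}(0)\le\mathbf E\overline\mu_t .$$

Part (i) needs no ergodicity of the gains, and it holds at every stopping time bounded by $n$.

**Proof.** Since $J(g_j)\ge R^{-2}$, condition (H) gives $\mathbf E|G|=O(d)$. By (2.1), $H_j(B)\le2R^2\ell_j$, and $H_j$ is $\Lambda$-Lipschitz for $j\in G$. Call an array $(r_j)$ *negligible* if $d^{-1}\sum_{j\in G}|r_j|\to0$ in probability for every $\Lambda$. We write $\|\cdot\|$ for the Frobenius norm.

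*Step 1. Concentration of the loss.* Let $\Gamma=\Gamma_{j-1}(s)$. The best linear use of $V_j$ reduces the posterior risk by at least $u_j^2|\Gamma\psi_j|^2/(\psi_j^\top\Gamma\psi_j+R^2)$. Moreover

$$\mathbf E_\psi\,|\Gamma\psi|^2(\psi^\top\Gamma\psi+R^2)=\|\Gamma\|^2(\operatorname{tr}\Gamma+R^2)+2\operatorname{tr}\Gamma^3\le B\|\Gamma\|^2.$$

By Cauchy–Schwarz the mean reduction is at least $u_j^2\|\Gamma\|^2/B$. Summing over $j$,

$$\mathbf E\sum_{j\in G}\|\Gamma_{j-1}(s)\|^2\le BR^2\Lambda^2\qquad\text{for all }s\ge0. \tag{5.3}$$

Put $\delta_j(s)=|e_j(s)-m_j(s)|$. The difference $e-m$ equals $-2\langle\theta-\bar\theta,\bar\theta\rangle$ plus the deviation of $|\theta|^2$ from its posterior mean. By (5.1), the posterior mean of $\delta_j(s)$ is at most $R^2/n+2R\|\Gamma_j(s)\|^{1/2}$. We combine this with (5.3) and with the standard identity $\partial_s\mathbf Em_0(s)=-d\,\mathbf E\|\Gamma_0(s)\|^2$ (see [17]). This gives

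$$\sup_s\frac1d\,\mathbf E\sum_{j\in G}\delta_{j-1}(s)\to0,\qquad\int_0^S\mathbf E\delta_0(s)\,\mathrm ds\to0\quad\text{for every }S. \tag{5.4}$$

For $j\le j'$ and $s\le s'$, the optimality of the posterior mean gives

$$m_{j'}(s')\le m_j(s)+\mathbf E[\delta_j(s)\mid\mathcal F_{j'},X_{[0,s']}]. \tag{5.5}$$

*Step 2. Increments in $s$.* For $\epsilon>0$ write $\nabla F(s)=2(F(s+\epsilon)-F(s))/\epsilon$. The last term of (5.2) is sub-Gaussian with variance factor $O(1/d)$. Since $d/\ln n\to\infty$, it is $o_{\mathbf P}(1)$ uniformly in $j$.

By (5.2), (5.4) and (5.5), $\nabla f_0(s+\epsilon)\le\nabla f_0(s)+o_{\mathbf P}(1)$. So $\phi$ is concave, with slopes in $[0,B/2]$. The same relations show that $(F,E)=(f,e)$ has the following two properties for all fixed $s$ and $\epsilon$.

- **(a)** The arrays $(E_{j-1}(s+\epsilon)-\nabla F_{j-1}(s))_+$ and $(\nabla F_{j-1}(s)-E_{j-1}(s))_+$ are negligible.
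- **(b)** $\min_j\nabla F_j(s)\ge-o_{\mathbf P}(1)$.

*Step 3. Increments in $j$.* We show that $(f,e)$ also satisfies, for each $s$:

- **(c)** $F_j(s)=\phi(s)+d^{-1}\sum_{i\le j}H_i(E_{i-1}(s))+o_{\mathbf P}(1)$ uniformly in $j$.

By Bayes' formula,

$$\Delta_j:=d\,(f_j(s)-f_{j-1}(s))=\ln\frac{g_j(\varepsilon_j)}{\int g_j(V_j-u_j\langle b,\psi_j\rangle)\,\Pi_{j-1,s}(\mathrm db)}.$$

We use the filtration generated by $\theta$, $X_{[0,s]}$ and $\mathcal F_j$. By Lemma A.3 and (5.3), the conditional mean of $\Delta_j$ equals $H_j(e_{j-1}(s))$ up to a negligible array. By the same lemma and Doob's inequality, the martingale part of the partial sums over $G$ is uniformly $O_{\mathbf P}(\sqrt d)$.

Now let $T_j=\sum_{i\le j,\,i\notin G}\Delta_i$. This is a submartingale, and $e^{-T_j}$ is a supermartingale. Hence $\mathbf P(\max_j|T_j|>x)\le e^{-x}+(\mathbf ET_n+1)/x$. Conditionally on $\mathcal F_{j-1}$ and $X_{[0,s]}$, the mean of $\Delta_j$ is

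$$h(V_j\mid\psi_j)-h(g_j)\le h\big(V_j\bigm||\theta|\big)-h(g_j)+I(|\theta|;V_j)\le H_j(R^2)+n^{-2}.$$

Here the mutual information $I$ is bounded by $\mathbf E\,\mathrm{KL}(\mathcal N(0,|\theta|^2)\,\|\,\mathcal N(0,\varrho_n))$, which is at most $n^{-2}$ by (5.1). Letting $\Lambda\to\infty$ in (H) proves (c).

*Step 4. The candidate.* Let $F_j(s)$ be the minimum in (i). It is attained in $[0,B]$. Let $E_j(s)$ be the largest minimizer in this interval. By concave duality $F_0=\phi$. Also $E_j(s+\epsilon)\le\nabla F_j(s)\le E_j(s)$, which gives (a) and (b).

Since $H_j$ is nondecreasing, $E_j(s)$ is nonincreasing in $j$. Furthermore

$$H_j(E_j(s))\le d\,(F_j(s)-F_{j-1}(s))\le H_j(E_{j-1}(s)).$$

The gaps between these bounds sum to at most $\Lambda B+\sum_{j\notin G}H_j(B)$. This gives (c).

*Step 5. Comparison.* Let $(F,E)$ and $(F',E')$ satisfy (a)–(c), with $E,E'\in[0,B]$. We show that $\max_j(F_j(s)-F'_j(s))\le o_{\mathbf P}(1)$. By symmetry this proves (i).

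We may assume that (c) holds without remainder, since removing it preserves (a) and (b). Fix $\alpha,\epsilon>0$ and integers $M,K$, and put $s_i=s+i\epsilon$. Define

$$z_j(i)=\frac1M\sum_{l=1}^MF_j(s_{i+l})-F'_j(s_i)-\alpha i\epsilon,\qquad0\le i\le K.$$

Let $\bar E=M^{-1}\sum_{l=1}^ME_{j-1}(s_{i+l})$. By concavity of $H_j$,

$$d\,(z_j(i)-z_{j-1}(i))\le H_j(\bar E)-H_j(E'_{j-1}(s_i))\le H_j(B). \tag{5.6}$$

Shifting the index $l$ by one changes $\bar E$ by at most $B/M$. So (a) gives, for $i<K$ and a negligible array $r_j\ge0$,

$$\bar E-E'_{j-1}(s_i)\le\frac2\epsilon\big(z_{j-1}(i+1)-z_{j-1}(i)\big)+2\alpha+\frac BM+r_j .$$

If $j\in G$, $i<K$ and $d\epsilon\ge2\Lambda$, the Lipschitz property of $H_j$ now yields

$$z_j(i)\le\max\{z_{j-1}(i),z_{j-1}(i+1)\}+\frac\Lambda d\Big(2\alpha+\frac BM+r_j\Big).$$

Initially $z_0(i)\le BM\epsilon-\alpha i\epsilon$. On the event $\{\mathbf H_n(B)\le\alpha K\epsilon\}$, (5.6) gives $z_j(K)\le BM\epsilon$ for all $j$. By induction, on this event,

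$$\max_jz_j(0)\le BM\epsilon+\frac\Lambda d\sum_{j\in G}\Big(2\alpha+\frac BM+r_j\Big)+\frac1d\sum_{j\notin G}H_j(B).$$

By (b), $F_j(s)-F_j'(s)\le z_j(0)+o_{\mathbf P}(1)$ uniformly in $j$. The variables $|G|/d$ and $\mathbf H_n(B)$ are tight. It remains to choose $\Lambda$ large, then $\alpha$ small and $M$ large, then $\epsilon$ small, and finally $K$ large.

*Step 6. The risk.* Take $t=1$; other values are treated in the same way. By monotonicity, the convergence assumed in (ii) is uniform in $m\in[0,B]$.

We have $\mathbf Em_n(0)\ge\mathbf E\,\epsilon^{-1}\int_0^\epsilon e_n(s)\,\mathrm ds$. By (5.2) and (i), the bounded variable under the last expectation is at least $\mu(\epsilon)-o_{\mathbf P}(1)$, where $\mu(\epsilon)$ minimizes $D(m)+\epsilon m/2+H(m)$. As $\epsilon\to0$, limit points of $\mu(\epsilon)$ minimize $D+H$. Fatou's lemma gives the lower bound.

For $t<1$, (c) and (i) give

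$$\frac1d\sum_{tn<j\le n}H_j(e_{j-1}(0))=\min(D+H)-\min(D+tH)+o_{\mathbf P}(1)\le(1-t)H(\overline\mu_t)+o_{\mathbf P}(1).$$

By (5.4) and (5.5), the array $(m_n(0)-e_{j-1}(0))_+$ is negligible. The left side is therefore at least $(1-t)H(m_n(0))-o_{\mathbf P}(1)$. Hence $m_n(0)\le\overline\mu_t+o_{\mathbf P}(1)$. Limit points of $\overline\mu_t$ as $t\uparrow1$ minimize $D+H$, and the upper bound follows. ∎

We record three facts about minimizers, for the functions $H$ of Proposition 2.1.

**(M1)** If $t<t'$, every minimizer of $D+t'H$ is at most every minimizer of $D+tH$. This follows by adding the two optimality inequalities.

**(M2)** If $\mu$ minimizes $D+tH$ and $s=2tH'(\mu)<\infty$, then $\mu/2$ is a supergradient of $\phi$ at $s$. Indeed, $H$ lies below its tangent at $\mu$, so $\mu$ also minimizes $D(m)+sm/2$.

**(M3)** Suppose that concave functions $\phi^{(n)}$ tend to $\phi$ and that $H^{(n)}\to H$, locally uniformly. Then limit points of minimizers of $D^{(n)}+tH^{(n)}$ minimize $D+tH$. Indeed, $\liminf D^{(n)}(m_n)\ge D(m)$ when $m_n\to m$. Also $D^{(n)}(m')\to D(m')\le D(m)$ when $m'>m$ and $D(m)<\infty$, because the suprema are then attained in a bounded interval.

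## 6 Lower bound

For $w_i\ge0$ with $\sum w_i=O(1)$ put

$$\phi_w(s)=\frac1{2d}\sum_i\ln(1+sdw_i),\qquad\text{so that}\qquad2\phi_w'(s)=\sum_i\frac{w_i}{1+sdw_i}.$$

We have $|\phi_w''(s)|\le\sum w_i/s$. Along a subsequence, therefore, $\phi_w\to\phi$, and $\phi_w'\to\phi'$ locally uniformly on $(0,\infty)$.

Suppose that $w$ is finitely supported, that $\sum w_i$ has a positive limit, and that $d\max w_i^2\to0$. We use the prior

$$\beta=\beta^0+\sqrt\lambda\,\theta,\qquad\theta=\Big(\sum w_i\Big)^{1/2}\frac{\theta^0}{|\theta^0|},\qquad\theta^0\sim\mathcal N(0,\operatorname{diag}w), \tag{6.1}$$

where $\beta^0$ vanishes on the support of $w$. Then $|\beta|$ is constant and $\mathbf E|\theta-\theta^0|^2\to0$.

**Proposition 6.1.** *Assume that $\mathbf P(\beta\in\Theta)\to1$, and let $\underline{\mathcal R}=\liminf\lambda^{-1}\mathcal R_n^*(\Theta,p_n)$.*

*(i) In case (A) with $\omega_n=0$, and in case (B), $\underline{\mathcal R}$ is at least the smallest minimizer of $D+H$.*

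*(ii) If $d=n$ and $2\phi'(1/x)>x>0$, then $\underline{\mathcal R}\ge2\phi'(1/x)$, whatever the value of $|\beta|$.*

**Proof.** Project an estimator onto the ball with centre $\beta^0$ and radius $(\lambda\sum w_i)^{1/2}$. On the support of the prior this does not increase the loss, and it makes the loss $O(\lambda)$. Hence $\mathcal R_n^*$ is at least the Bayes risk minus $o(\lambda)$.

Part (i) now follows from Theorem 5.1 and Lemma A.1. For (ii), the data can be simulated from the dictionary, the exact values $\langle\theta^0,\psi_j\rangle$ and $|\theta^0|$. So Lemma A.2 applies. ∎

**Lower bound in Theorem 4.1.** We recall Pinsker's calculation [18] for the ellipsoid $\sum(\pi i)^{2k}x_i^2\le r$ in white noise of variance $1/\tau$. There is $N_\tau\sim c\,\tau^{1/(2k+1)}$ such that $v_i=\tau^{-1}((N_\tau/i)^k-1)_+$ satisfy $\sum(\pi i)^{2k}v_i=r$. Both $\sum v_i/(1+\tau v_i)$ and the maximal risk of the linear estimator with weights $(1-(i/N_\tau)^k)_+$ are equivalent to $l_k(r)\tau^{-2k/(2k+1)}$.

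Take $\lambda=\lambda_n$ and $d=c_*n\lambda^\kappa$. Then (4.1) gives

$$\lambda=l_k(r)(d/\lambda)^{-2k/(2k+1)},\qquad d\asymp\lambda^{-1/(2k)}\asymp n^{1/(2k\kappa+1)}. \tag{6.2}$$

Let $\tau=d/\lambda$. Put $w_{i+1}=(1-\epsilon)v_i/\lambda$ for $i\ge\epsilon N_\tau$, and let all other $w_i$ be zero. Let $\beta^0$ have the single nonzero coordinate $\beta_1^0=(\rho-\lambda\sum w_i)^{1/2}$. Then $\max w_i=O(1/d)$, and $\mathbf P(\beta\in\mathcal W_{k,r}(\rho))\to1$ by Chebyshev's inequality. With $c'=\lim N_\tau/d$,

$$2s\phi'(s)=c'\int_\epsilon^1\frac{s(1-\epsilon)(x^{-k}-1)}{1+s(1-\epsilon)(x^{-k}-1)}\,\mathrm dx .$$

This function increases in $s$. As $\epsilon\to0$ it tends to a strictly increasing function, which equals $1$ at $s=1$ by (6.2).

Let $\rho<\rho_*$, and let $\mu$ minimize $D+H$. As $\phi$ is unbounded, $\mu>0$. By (M2), $\mu=2\phi'(s)$ with $s=\mu^{\kappa-1}$. If $\mu\le1$, then $s\ge1$ and $\mu^\kappa=2s\phi'(s)\ge2\phi'(1)$. Apply Proposition 6.1(i) and let $\epsilon\to0$.

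Let $\rho\ge\rho_*$. For each $x<1$ we have $2\phi'(1/x)>x$ when $\epsilon$ is small. Apply Proposition 6.1(ii) and let $x\to1$. ∎

**Lower bound in Theorem 4.2.** It suffices to consider sequences $\Theta$, $p_n$ and $v$ with $\sum a_iv_i\le r$ along which

$$p_n\to p,\qquad\sum v_i\to\rho,\qquad\phi_v\to\phi,\qquad\mathfrak m_{(1+\delta)n}(v,p_n)\to\mu>0,$$

and to prove that $\underline{\mathcal R}\ge\mu$. Here $\lambda=1$ and $d=n$.

If $\rho<\rho_*$, then $\mu$ minimizes $D+(1+\delta)\mathcal H_{p,\rho}$ by (M3). If $\rho\ge\rho_*$, then (4.2) and Proposition 2.1 give $2\phi'((1+\delta)/\mu)=\mu$. In both cases $\phi\not\equiv0$.

Let $v'=(1-1/\ln n)v$. Call $i$ *frozen* if $v_i>n^{-3/4}$, or $a_i>n^{1/4}$, or $\sum_{l\ge i}v_l\le1/n$. Put $\beta_i^0=\sqrt{v_i'}$ and $w_i=0$ for frozen $i$. Put $\beta^0_i=0$ and $w_i=v_i'$ otherwise.

There are $O(n^{3/4})$ frozen indices of the first kind, and the other frozen indices have total mass $o(1)$. Hence $\phi_w\to\phi$, and along a subsequence $\sum w_i$ has a positive limit. The variances of $|\theta^0|^2$ and $\sum a_i(\theta_i^0)^2$ are $O(n^{-1/2})$, so $\mathbf P(\beta\in\Theta)\to1$.

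For $\rho<\rho_*$ we conclude by Proposition 6.1(i) and (M1). For $\rho\ge\rho_*$ we use Proposition 6.1(ii) with $x=\mu/(1+\delta)$. ∎

## 7 Upper bound

**Upper bound in Theorem 4.1.** Keep $\lambda$ and $d$ from (6.2). The class $\mathcal W=\mathcal W_{k,r}(\rho)$ is compact. By the minimax theorem [13, Chapter 2], $\mathcal R^*_n$ is the supremum of the Bayes risks of finitely supported priors. Fix any sequence of such priors. Each lives in a finite-dimensional space, as Section 5 requires.

If $\rho<\rho_*$, put $\omega=0$. If $\rho\ge\rho_*$, fix $\omega\in(0,1)$ and blur the dictionary with $\eta=\lambda\omega/\rho$. This cannot decrease the Bayes risk. It multiplies $\beta$ by $\sqrt{1-\eta}=1-o(1)$, and we keep the letter $\beta$ for the new parameter. We are now in case (B) or (C).

*Step 1. A preliminary estimator.* Take the first $2\ell$ indices $j\le n/2$ with $\lambda y_{j-1}^2\ge1$, where $\ell=[cd/2]$ and $c$ comes from (2.6). On these rows regress $y_j/y_{j-1}$ on the first $\ell$ columns of the dictionary. Call the least squares estimator $\tilde\beta$, and put $\tilde\beta=0$ if there are too few rows.

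The selection is predictable. After completing the list by independent copies if necessary, the selected triples $(\psi_j,Z_j,\xi_j)$ are therefore i.i.d. Let $\sigma$ be the least singular value of the resulting $2\ell\times\ell$ Gaussian matrix. Outside the event in (2.6),

$$|\tilde\beta-\beta|^2\le|\beta_{>\ell}|^2+\frac3{\sigma^2}\sum_{j\text{ selected}}\big(\langle\beta_{>\ell},\psi_j\rangle^2+\lambda Z_j^2+\lambda\xi_j^2\big).$$

The sum is independent of $\sigma$, and $|\beta_{>\ell}|^2=O(\lambda)$. Also $\ell/\sigma^2$ is bounded in $\mathcal L_2$ (see [4]). Together with (2.6), this shows that $|\vartheta|^2$ is uniformly integrable, where $\vartheta=(\beta-\tilde\beta)/\sqrt\lambda$.

*Step 2. The risk given a label.* Fix a large $R_0$. By the entropy bound for Sobolev ellipsoids [11], the parameter set splits into cells of radius at most $R_0\sqrt\lambda$, and the logarithm of their number is at most $CR_0^{-1/k}d+O(\ln n)$.

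For each cell choose $\beta^0$ at distance $(R_0+1)\sqrt\lambda$ from its centre. Then $\theta=(\beta-\beta^0)/\sqrt\lambda$ satisfies $1\le|\theta|\le2R_0+1$. Split each cell into $O(n)$ parts on which (5.1) holds. Let $U$ be the label of the part containing $\beta$.

Apply Theorem 5.1 to the prior conditioned on any sequence of values of $U$. The auxiliary observation $X_s$ is white noise of precision $sd/\lambda$ for $\beta$. Use Pinsker's estimator in it, with weight one on $\beta_1$. By (6.2), its loss divided by $\lambda$ has mean at most $s^{-2k/(2k+1)}+o(1)$ and variance $O(1/d)$, uniformly in $\beta$.

Thus $m_0(s)\le s^{-2k/(2k+1)}+o_{\mathbf P}(1)$. By (5.2) and (5.4), almost surely every supergradient of $2\phi$ at every $s>0$ is at most $s^{-2k/(2k+1)}$. In both cases $2H'(m)=(m+\omega)^{\kappa-1}$. So (M2) shows that every positive minimizer $\mu$ of $D+tH$ satisfies

$$\mu\le\big(t(\mu+\omega)^{\kappa-1}\big)^{-2k/(2k+1)}.$$

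Let $\mu^*(t,\omega)$ be the largest solution of this inequality. It does not depend on $R_0$, and it tends to $1$ as $t\to1$ and $\omega\to0$. Theorem 5.1(ii) gives

$$\limsup\mathbf E\,\big|\vartheta-\mathbf E[\vartheta\mid\mathcal F_{[tn]},U]\big|^2\le\mu^*(t,\omega),\qquad\tfrac12<t<1. \tag{7.1}$$

*Step 3. Removing the label.* Let $\mathcal K_j$ be the divergence between the predictive laws of $y_j$ with and without $U$, averaged over $\psi_j$. By the chain rule,

$$\sum_{j\le n}\mathbf E\mathcal K_j=I(U;\mathcal F_n)\le CR_0^{-1/k}d+O(\ln n).$$

Let $\tau_1,\tau_2,\dots$ be the successive indices $j>tn$ with $\lambda y_{j-1}^2\ge1$, capped at $n+1$, and put $\mathcal K_{n+1}=0$. By (2.6), $\tau_{[c_td]}\le n$ with probability tending to one, for some $c_t>0$. Hence for some non-random $l\le c_td$ the time $\tau=\tau_l$ satisfies $\mathbf E\mathcal K_\tau\le C_tR_0^{-1/k}+o(1)$.

Note that $\tau-1$ is a stopping time. Put $a=\mathbf E[\vartheta\mid\mathcal F_{\tau-1}]$ and $a'=\mathbf E[\vartheta\mid\mathcal F_{\tau-1},U]$. On $\{\tau\le n\}$ we have $u_\tau^2\ge1/2$. Applying (3.3) to (2.5), with $\tilde\beta$ in place of $\beta^0$, gives

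$$|a-a'|^2\le2\pi\mathcal K_\tau\Big(2+\mathbf E[|\vartheta|^2\mid\mathcal F_{\tau-1}]+\mathbf E[|\vartheta|^2\mid\mathcal F_{\tau-1},U]\Big).$$

By Step 1, the bracket and $|a-a'|^2$ are uniformly integrable, uniformly in $R_0$. Therefore $\limsup_n\mathbf E|a-a'|^2\to0$ as $R_0\to\infty$. The Bayes risk divided by $\lambda$ is at most

$$\mathbf E|\vartheta-a|^2=\mathbf E|\vartheta-a'|^2+\mathbf E|a-a'|^2 .$$

Since $\tau-1\ge[tn]$, (7.1) bounds the first term. Let $R_0\to\infty$, and then $t\to1$ and $\omega\to0$. This proves $\limsup\mathcal R_n^*/\lambda_n\le1$.

*Step 4. Adaptation.* Take finitely many pairs $(k,r)$. Compute the corresponding efficient estimators, of norm at most $\sqrt\rho$, from the first $[tn]$ observations. Let $\lambda'$ be (4.1) for a smoothness larger than all these $k$, so that $\lambda'=o(\lambda_n)$ for each pair.

By (2.6), for some $c>0$ there are $\ell=[n^c]$ later indices with $\lambda'y_{j-1}^2\ge1$, up to an event of probability $O(n^{-b})$ for every $b$. Select the candidate that minimizes $\sum(y_j/y_{j-1}-\langle\hat\beta,\psi_j\rangle)^2$ over the first $\ell$ of them. These rows are i.i.d. and independent of the candidates. By $\chi^2$ concentration, outside an event of the same order of probability, the selected candidate has error at most

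$$(1+o(1))\min_{\hat\beta}|\hat\beta-\beta|+3\Big(\frac{\lambda'}\ell\sum\xi_j^2\Big)^{1/2}.$$

Its risk is thus at most $(t^{-2k}+o(1))\lambda_n$ on each of the classes. A diagonal argument over $t\uparrow1$, integer $k$ and rational $r$, together with the continuity of $l_k(r)$, completes the proof. ∎

**Upper bound in Theorem 4.2.** Take any sequences $\Theta$, $\beta\in\Theta$ and $p_n$, with $d=n$. Let $w$ be obtained by averaging $\beta_i^2$ within each block of Section 3, with $w_i=0$ for $i>N$. Passing to a subsequence, assume that

$$p_n\to p,\qquad|\beta|^2\to\rho,\qquad|\beta_{>N}|^2\to\omega,\qquad\phi_w\to\phi .$$

Normalizing each block of a $\mathcal N(0,\operatorname{diag}w)$ vector gives the prior that defines $\mathcal B_j$, at mean square distance $o(1)$. So $f_0\to\phi$ by Lemma A.1.

Construct $v$ from $(\beta_i^2)$ as follows. Put the mass of the first block on coordinate $1$. Spread the mass of every other block evenly over the preceding block. Spread $|\beta_{>N}|^2$ evenly over $\{1,\dots,N\}$.

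Mass moves only to smaller indices, so $\sum a_iv_i\le r$, and $\sum v_i=|\beta|^2$. The first two operations change $\phi_w(s)$ by $O(n^{-1/4}\ln n)$. The third adds $\omega s/2+o(1)$, because $N/n\to\infty$. Hence $\phi_v(s)\to\phi(s)+\omega s/2$. The transform of this limit is $D(m-\omega)$, which is infinite for $m<\omega$.

Fix $t\in(1-\delta,1)$. Suppose first that $\rho<\rho_*$. By Theorem 3.1 and Theorem 5.1 in case (A), $\limsup\mathcal R_{p_n}(\hat\beta_*,\beta)\le\overline\mu_t+\omega$. This number minimizes $D(m-\omega)+t\mathcal H_{p,\rho}(m)$. By (M1) and (M3), it is at most $\liminf\mathfrak m_{(1-\delta)n}(v,p_n)$.

Suppose now that $\rho\ge\rho_*$. We bound $\mathcal B_{n'}$ by blurring further, up to a fixed level $\eta'$. This gives case (C), with $\phi((1-\eta')s)$ in place of $\phi(s)$ and $\omega'=\omega+\eta'(\rho-\omega)$ in place of $\omega$. By Theorems 3.1 and 5.1 and by (M2),

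$$\limsup\mathcal R_{p_n}(\hat\beta_*,\beta)\le\frac{\mu}{1-\eta'}+\omega,\qquad\text{where}\quad\mu=2(1-\eta')\,\phi'\Big(\frac{(1-\eta')t}{\mu+\omega'}\Big).$$

Let $z$ be a limit point of $\mu+\omega'$ as $\eta'\to0$. It bounds the limiting risk, and we may assume $z>0$. Then $z=\omega+2\phi'(t/z)$, which means that $\sum v_i/(z+tnv_i)\to1$.

Take $x<1$ with $xt\ge1-\delta$. For large $n$ we have $\sum v_i/(xz+(1-\delta)nv_i)>1$. Since $\mathcal I\le1$, equation (4.2) forces $\mathfrak m_{(1-\delta)n}(v,p_n)\ge xz$. Let $x\to1$. ∎

## A Appendix

### A.1 Properties of the prior distribution

**Lemma A.1.** *Let $\theta$ be bounded and let $\mathbf E|\theta-\theta^0|^2\to0$, where $\theta^0\sim\mathcal N(0,\operatorname{diag}w)$, $\max w_i\to0$ and $\phi_w\to\phi$. Then $f_0(s)\to\phi(s)$ in probability.*

**Proof.** For $0<x<1$, a white noise observation of $\theta^0$ with precision $(1-x)sd$ is a linear combination of two observations with independent noises. One is of $\theta$, with precision $sd$. The other is of $\theta^0-\theta$, with precision $(1-x)sd/x$. By data processing and subadditivity of the mutual information (see [9] for the Gaussian channel formulas),

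$$\phi_w((1-x)s)\le\mathbf Ef_0(s)+\frac s{2x}\mathbf E|\theta-\theta^0|^2 .$$

Hence $\liminf\mathbf Ef_0(s)\ge\phi(s)$.

Let $\check\theta(s)$ be the Bayes rule for the Gaussian prior, applied to $X_s$. It is linear, and $|\check\theta(s)-\theta|^2-2\phi_w'(s)\to0$ in $\mathcal L_1$. By Pythagoras' theorem and (5.2),

$$\int_0^s\mathbf E|\check\theta(x)-\bar\theta_0(x)|^2\,\mathrm dx=2\phi_w(s)-2\mathbf Ef_0(s)+o(1)\le o(1).$$

Therefore $\int_0^s\mathbf E|e_0-2\phi_w'|\to0$, and (5.2) gives the claim. ∎

**Lemma A.2.** *Let $d=n$, let $w$ be as in (6.1), and suppose that $2\phi'(1/x)>x$. Then the Bayes risk for $\theta^0$ given $(\psi_j,\langle\theta^0,\psi_j\rangle)_{j\le n}$ and $|\theta^0|$ is at least $2\phi'(1/x)-o(1)$.*

**Proof.** We first ignore $|\theta^0|$. Let $\Gamma_j^\tau$ be the posterior covariance given $j$ exact projections and white noise of precision $\tau$. Put $\bar w=\max w_i$ and $T_j=\operatorname{tr}\Gamma_j^{(n-j)/x}$, so that $T_0\to2\phi'(1/x)$. Write $\Gamma=\Gamma_{j-1}^{(n-j)/x}$. Then

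$$\operatorname{tr}\Gamma-T_{j-1}=\operatorname{tr}\big[\Gamma^2(x+\Gamma)^{-1}\big]\ge\frac{\|\Gamma\|^2}{x+\bar w},\qquad\operatorname{tr}\Gamma-T_j=\frac{|\Gamma\psi_j|^2}{\psi_j^\top\Gamma\psi_j}\le\bar w .$$

Fix $\delta>0$ with $x+\delta<\lim T_0$. While $T_{j-1}\ge x+\delta$, Chebyshev's inequality gives $\mathbf P_\psi(\psi^\top\Gamma\psi<x+\bar w)=O(\bar w)$. The conditional mean of the last ratio is then at most $\|\Gamma\|^2/(x+\bar w)+O(\bar w^2)$.

So, until it falls below $x+\delta$, the process $T_j$ has drift at least $-C\bar w^2$ per step and martingale increments bounded by $\bar w$. Since $n\bar w^2\to0$, Doob's inequality gives $T_n\ge T_0-o_{\mathbf P}(1)$.

It remains to reveal $S=|\theta^0|^2$. Given the projections, $\theta^0=a+z$ with $z\sim\mathcal N(0,\Gamma_n^0)$. Let $z_1$ be the coordinate of $z$ along a top eigenvector, with variance $c_1\le\bar w$, and let $z'$ be the rest. Put $V=|a|^2+\operatorname{tr}\Gamma^0_n$.

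Then $\operatorname{Var}S\le4c_1V$ and $h((a_1+z_1)^2)\ge\ln c_1-C$. Hence

$$I(z';S)=h(S)-h((a_1+z_1)^2)\le C+\tfrac12\ln(V/c_1).$$

The entropy inequality for a Gaussian measure gives $\mathbf E|\mathbf E[z'\mid S]|^2\le2c_1I(z';S)$. So revealing $S$ lowers the conditional risk by at most $c_1+2c_1I(z';S)\le C\sqrt{\bar wV}$. The expectation of this bound tends to zero. ∎

### A.2 Proof of Proposition 2.1

Suppose that $X$ has a density $f\le\sqrt\Lambda$. Let $f_*(x)=e^{-|x|}/2$. Since $(\ln_+x)^2\le x$, we have $\mathbf E\ln_+^2(f_*/f)(X)\le1$, and so

$$\mathbf E\ln^2f(X)\le C_\Lambda(1+\mathbf EX^2). \tag{A.1}$$

Entropy is therefore $\mathcal L_1$-continuous on uniformly bounded densities with bounded second moments. With (2.1), this gives $h_{p_n}\to h_p$ locally uniformly.

Write $x_j=\sqrt\lambda\,y_{j-1}$. By scaling and Stam's inequality,

$$H_j(m)=h_{p_n}((m+\omega_n)x_j^2)-h_{p_n}(\omega_nx_j^2),\qquad J(g_j)\le\frac{1+x_j^2}{1/L+\omega_nx_j^2}. \tag{A.2}$$

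Also $y_j=\sum_{i<j}A_{j,i}\xi_{j-i}+A_{j,j}y_0$, where $A_{j,i}$ is the product of the $i$ latest autoregressive coefficients.

*Cases (A) and (B).* Choose $\alpha\in(0,1)$ with $\mathbf E|\sqrt\rho Z|^\alpha<1$. Then $\mathbf E|y_j|^\alpha$ and $\mathbf E|Y|^\alpha$ are bounded, where $Y$ is built from $(p_n,\rho_n)$. Truncate both series after $\ell=[\ln^2n]$ terms. The errors have $\alpha$-th moments smaller than every power of $n$. For $j\ge\ell$ the truncated $y_j$ form a stationary $\ell$-dependent sequence.

Let $F(0)=0$ and $|F'(x)|\le C|x|/(1+x^2)$. Such an $F$ is Hölder of every order at most one, and $|F(x)|\le C\ln(1+x^2)$. Moreover $\mathbf EF^2(\sqrt\lambda Y)=O(d/n)$; in case (B) this follows from (2.2). The sum of the truncated terms thus has variance $O(\ell d)=o(d^2)$. Hence

$$\frac1d\sum_{j\le tn}F(x_j)-\frac{tn}d\,\mathbf EF(\sqrt\lambda Y)\to0\quad\text{in }\mathcal L_1, \tag{A.3}$$

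uniformly over such $F$ with a given $C$.

By (2.1) we may take $F(x)=h_{p_n}(mx^2)$. In case (B) the limit is given by (2.3). In case (A), truncation shows that the law of $Y$ converges weakly to that for $(p,\rho)$, so $\mathcal H_{p_n,\rho_n}\to\mathcal H_{p,\rho}$.

By (A.2), $\ell_j\le\ln(1+Lx_j^2)$. For large $\Lambda$, $j\notin G$ forces $|x_j|$ to be very small or very large. Apply (A.3) to $\ln(1+Lx^2)$, and to this function times a smooth cutoff. This gives (H), by the moment bound in case (A) and by (2.2) with $0<\kappa<1$ in case (B).

In case (B), the truncated $x_j$ exceeds $2$ in absolute value with probability of order $d/n$. All truncation errors are below $1$ outside an event of probability $O(n^{-b})$. Chernoff's bound in each residue class modulo $\ell$ gives (2.6).

*Case (C).* Let $\ell=[\sqrt n\,]$. Given the trajectory up to time $j-\ell$ and the later coefficients, the density of $y_j$ is at most $\sqrt L/\max_{i<\ell}|A_{j,i}|$.

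A nondegenerate random walk with nonnegative drift is unbounded above, so this maximum tends to infinity in probability when $\rho_n\to\rho\ge\rho_*$. If $\rho_n=\rho$, the central limit theorem shows that it exceeds any fixed power of $n$ with probability tending to one. Thus, for every $K$,

$$\mathbf P(\lambda y_j^2\le K\mid y_0,\dots,y_{j-\ell})\le o(1)\quad\text{uniformly in }j\ge\ell .$$

Azuma's inequality in each residue class modulo $\ell$ gives (2.6).

By (A.2), $J(g_j)$ is bounded, so (H) holds. By (2.1), $vJ_p(v)\to1$ uniformly on $\mathcal P(L)$ as $v\to\infty$. Hence $H_j(m)\to\frac12\ln(1+m/\omega)$ as $|x_j|\to\infty$, which gives the limit of $\mathbf H_{[tn]}$.

The same density bound shows that $|Y|\to\infty$ in probability when $\rho_n\uparrow\rho_*$. So $\mathcal I_{p_n,\rho_n}\to1$. ∎

### A.3 Technical lemmas

**Lemma A.3.** *Let $\theta$ satisfy (5.1), with law $\nu$, mean $\bar\theta$ and covariance $\Gamma$. Let $\psi\sim\mathcal N(0,I)$ and $\varepsilon\sim g$ be independent of $\theta$ and of each other. Assume that $g$ is centred, with variance at most $R^2$ and $J(g)\le\Lambda$. For $|u|\le1$ put*

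$$\Delta=\ln g(\varepsilon)-\ln\int g(\varepsilon+u\langle\theta-b,\psi\rangle)\,\nu(\mathrm db).$$

*Then $\mathbf E\Delta^2\le C_{R,\Lambda}$. Moreover, uniformly as $\|\Gamma\|+1/n\to0$,*

$$\mathbf E\big|\mathbf E[\Delta\mid\theta]-h_g(u^2|\theta-\bar\theta|^2)\big|\to0 .$$

**Proof.** Let $T=\varepsilon+u\langle\theta-\bar\theta,\psi\rangle$. Let $q_\psi$ and $q_\theta$ be its densities given $\psi$ and given $\theta$. Then $\Delta=\ln g(\varepsilon)-\ln q_\psi(T)$. By (A.1), the variables $\ln g(\varepsilon)$, $\ln q_\psi(T)$ and $\ln q_\theta(T)$ are bounded in $\mathcal L_2$. This proves the first claim.

For the second, argue along a subsequence on which $u$, $m=\operatorname{tr}\Gamma$ and $g$ converge, the last in $\mathcal L_1$. As in Step 1 of Section 5, $|\theta-\bar\theta|^2-m\to0$ in probability. For an independent copy $\theta'$ we have $\mathbf E\langle\theta-\bar\theta,\theta'-\bar\theta\rangle^2=\|\Gamma\|^2$. So $|\theta-\theta'|^2-2m\to0$ in probability too.

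Let $\chi(x)$ be the characteristic function of $\langle\theta-\bar\theta,\psi\rangle$ given $\psi$. Then

$$\mathbf E\chi(x)=\mathbf Ee^{-x^2|\theta-\bar\theta|^2/2},\qquad\mathbf E|\chi(x)|^2=\mathbf Ee^{-x^2|\theta-\theta'|^2/2}.$$

Hence $\chi(x)-e^{-x^2m/2}\to0$ in $\mathcal L_2$. Convolution with $g$ turns weak convergence into $\mathcal L_1$ convergence. So, with $q=g*\mathcal N(0,u^2m)$, both $\mathbf E\|q_\psi-q\|_1$ and $\mathbf E\|q_\theta-q\|_1$ tend to zero.

It follows that $q(T)/q_\psi(T)$ and $q(T)/q_\theta(T)$ tend to $1$ in probability. Therefore $\ln q_\psi(T)-\ln q_\theta(T)\to0$ in $\mathcal L_1$. Finally, $\mathbf E[\ln g(\varepsilon)-\ln q_\theta(T)\mid\theta]=h_g(u^2|\theta-\bar\theta|^2)$. ∎

**Lemma A.4.** *If $p$ is log-concave, then $\mathcal I_{p,\rho}$ is nondecreasing and $0\le\mathfrak m_T(v,p)-\mathfrak m_{(1+\delta)T}(v,p)\le\delta\rho$.*

**Proof.** Let $\mathcal V$ be the posterior variance of $\xi$ given $\xi+Z/\sqrt\tau$. Then $J_p(1/\tau)/\tau=1-\tau\mathbf E\mathcal V$ and $\partial_\tau(\tau\mathbf E\mathcal V)=\mathbf E(\mathcal V-\tau\mathcal V^2)$. The Brascamp–Lieb inequality [3] gives $\mathcal V\le1/\tau$. Hence $xJ_p(x)$ is nondecreasing, and so is $\mathcal I$.

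Thus $\mathfrak m_T$ is the infimum of those $m>0$ for which the left side of (4.2) is at most $1$. It is nonincreasing in $T$. Take $m>\mathfrak m_{(1+\delta)T}$ and put $x_i=m+(1+\delta)T\mathcal I(m)v_i$, so that $\sum v_i/x_i\le1$. Jensen's inequality for $z\mapsto z/(1+\delta\rho z)$, with weights $v_i/\rho$, gives

$$\sum_i\frac{v_i}{m+\delta\rho+T\mathcal I(m+\delta\rho)v_i}\le(1+\delta)\sum_i\frac{v_i}{x_i+\delta\rho}\le1 .$$

So $\mathfrak m_T\le m+\delta\rho$. ∎

### A.4 Proof of Theorem 4.3

As $p_\epsilon$ has variance one, $J(p_\epsilon)-1$ is its Fisher information relative to $p_0$, which is $O(\epsilon^2)$. By (2.1),

$$\mathcal I_{p_\epsilon,\rho}(m)\le\bar{\mathcal I}(m):=(1+C\epsilon^2)\,\mathbf E_{p_\epsilon}\frac{mY^2}{1+mY^2}.$$

Put $\Sigma_l=\sum_iA_i^l$. Given $(A_i)$, the characteristic function of $Y$ under $p_\epsilon$ is

$$\prod_i(1+\epsilon x^4A_i^4)\,e^{-x^2\Sigma_2/2}\ge(1+\epsilon x^4\Sigma_4)\,e^{-x^2\Sigma_2/2}.$$

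Since $(1+my^2)^{-1}=\int_0^\infty\cos(x\sqrt m\,y)e^{-x}\,\mathrm dx$, we obtain

$$\bar{\mathcal I}(m)\le(1+C\epsilon^2)\big(\mathcal I_{p_0,\rho}(m)-\epsilon\Upsilon(m)\big),\qquad\Upsilon(m)=\mathbf E\,m^2\Sigma_4\!\int_0^\infty\! x^4e^{-x-mx^2\Sigma_2/2}\,\mathrm dx>0. \tag{A.4}$$

So the perturbation raises the Fisher information at order $\epsilon^2$, but it makes the trajectory less informative at order $\epsilon$.

*The Sobolev class.* Cramér's ruin estimate and the Kesten–Goldie theorem (both in [8]) give $\mathbf P(\max_iA_i^2>x)\ge cx^{-\kappa}$ and $\mathbf P(\Sigma_2>x)\le Cx^{-\kappa}$ for $x\ge1$. For a large constant $K$, the event $\{\max_iA_i^2>1/m,\ \Sigma_2\le K/m\}$ therefore has probability at least $cm^\kappa/2$.

Hence $\Upsilon(m)\ge c'm^\kappa$ for $m\le1$. By (2.3) and (A.4), $c_*(p_\epsilon)<c_*(p_0)$ for small $\epsilon$. Theorem 4.1 gives the claim.

*The ball.* By Corollary 4.1 and continuity in (4.3), $\mathcal R_n^*(\Theta,p_0)$ tends to some $m_0>0$. For some $\rho\le r$ it satisfies $m_0/\rho+b\,\mathcal I_{p_0,\rho}(m_0)=1$, where $b=\lim n/q$. By (A.4), $\bar{\mathcal I}(m_0)<\mathcal I_{p_0,\rho}(m_0)$ for small $\epsilon$.

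Take $v_i=\rho/q$ for $i\le q$. By (4.2), $m=\mathfrak m_{(1+\delta)n}(v,p_\epsilon)$ satisfies

$$\frac m\rho+(1+\delta)\frac nq\,\bar{\mathcal I}(m)\ge1 .$$

The function $\bar{\mathcal I}$ is continuous and increasing. So $\liminf m>m_0$ for small $\delta$, and Theorem 4.2 gives the claim. ∎
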